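# Optimal NAT Extraction from Partial and Invalid Interaction Patterns: Tractability for Bounded Semi-Ladder Index and Hardness in General

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-impeding noisy-AND trees (NATs) are compact local models for Bayesian networks. Their structure is extracted from a pattern of pairwise causal interactions, in which some bits may be missing and others wrong. We study the extraction of a NAT that contradicts as few defined bits as possible. Let $n$ be the number of causes, $k$ this minimum, and $\lambda$ the semi-ladder index of the missing bits. The index can be constant even when most bits are missing.

We prove that every minimal invalid sub-pattern has at most $700\cdot 2^{\lambda}$ causes, which is tight up to the constant factor. This yields an algorithm that lists all optimal sets of contradicted bits, with a NAT for each, in $O(2^{(\lambda+11)k}n^4)$ time. There can be $2^{(\lambda-3)k}$ such sets, so for listing the coefficient of $\lambda$ is optimal. When the missing bits are unrestricted, we prove that the task is W[P]-complete in $k$, and that it has no fixed-parameter approximation of any computable ratio unless FPT = W[P].

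**Keywords:** Bayesian networks; causal models; non-impeding noisy-AND trees; cograph editing; graph sandwich problems; parameterized complexity

## 1. Introduction

A conditional probability table in a Bayesian network grows exponentially with the number of causes. A NAT model replaces it by a tree and linearly many parameters [1]. The tree is acquired from a pairwise causal interaction (PCI) pattern, which records whether two causes reinforce or undermine each other. Estimated patterns may be *partial*, with a set $B$ of missing bits, and *invalid*, agreeing with no NAT.

Xiang [2] gave an algorithm, SetNat, that accepts all such patterns. By Theorem 8 of [2], it returns a NAT that contradicts the least possible number $k$ of defined bits. For $n$ causes and $\gamma$ defined bits, the time bound given there is

$$O\!\left(2^{|B|+n-1}\,n^2\binom{\gamma}{k}\right).$$

The algorithm rests on a characterization of invalid full patterns by sub-patterns called PCI cores (Theorem 5 of [2]).

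Graph theory already supplies better methods for three of the four kinds of input, because a NAT is the cotree of a cograph [3]. Full valid patterns are handled in linear time [4]. Partial valid patterns give the cograph sandwich problem, which is polynomial [5, 6]. Full invalid patterns give cograph editing, which is NP-hard [7] and solvable in $4.329^k n^{O(1)}$ time [8]; see [9] for a recent account.

Less is known for patterns that are both partial and invalid. Trying all completions takes $2^{|B|}4.329^k n^{O(1)}$ time. Trying all sets of $k$ bits takes $n^{O(k)}$ time. The dynamic program of [10], adapted to missing bits, takes $3^n n^{O(1)}$ time. With arbitrary weights on pairs, constant-factor approximation is hard under the Unique Games Conjecture [11]. To our knowledge, it was not known whether the partial case is fixed-parameter tractable (FPT) in $k$, either in general or when each cause has boundedly many missing bits.

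This work answers both questions. We measure the missing bits by their semi-ladder index $\lambda$, a notion taken from [12]. The index is bounded if each cause has boundedly many missing bits, if the missing bits exclude a fixed complete bipartite subgraph, or if they are exactly the pairs inside disjoint groups of any size.

First, we prove that every minimal core of a partial pattern has at most $700\cdot2^\lambda$ causes (Theorem 1). Second, we obtain the guarantee of Theorem 8 of [2], and list all optimal sets of contradicted bits, in time

$$O\!\left(2^{(\lambda+11)k}\,n^4\right)$$

(Theorem 2). For bounded $\lambda$, this removes all exponential dependence on $n$ and $|B|$. Third, we show unconditionally that the core bound is optimal up to a constant factor, and that the listing time is optimal up to the constant 11 and the polynomial factor (Theorem 3). Finally, we show that the task is W[P]-complete in $k$ when missing bits are unrestricted, and is also hard to approximate (Theorem 4). We do not improve on [8] for full patterns.

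The closest structural results concern probe cographs, where the missing bits form one clique and finitely many obstructions suffice [13]. Finite obstruction sets for labeled generalizations of cographs have also been obtained by well-quasi-ordering [14]. Combining $k$ with the structure of the missing pairs was proposed for correlation clustering in [15] and developed in [16]. That problem is equivalent to edge multicut and is FPT in $k$ alone [17], in contrast with Theorem 4. Branching on small obstructions is the method of Cai [18]; our contribution to it is the bound on their size.

Section 2 reviews patterns and cores. Section 3 specifies the task and the index. Section 4 bounds the size of minimal cores, and Section 5 presents the extraction algorithm. Section 6 shows that the bounds are tight. Section 7 treats unrestricted missing bits.

## 2. Background

Let $C$ be a set of $n\ge2$ causes. Only the topology of a NAT is needed here. It is a tree directed toward one output gate, whose sources are the causes. Each gate has at least two inputs and has type $r$ (dual, reinforcing) or $u$ (direct, undermining). The NAT assigns to a pair of causes the type of the first gate that both reach. Adjacent gates of a NAT differ in type. We may ignore this requirement, since merging adjacent gates of equal type changes no assigned value.

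A *PCI pattern* $\pi$ assigns $r$ or $u$ to some unordered pairs of causes. These pairs are its *defined bits*, and the others are its *missing bits*. Let $G_r$, $G_u$ and $G_B$ be the graphs on $C$ formed by the $r$-bits, the $u$-bits and the missing bits. A NAT is *compatible* with $\pi$ if it agrees with every defined bit, and $\pi$ is *valid* if such a NAT exists.

**Definition 1.** *A set $S\subseteq C$ with $|S|\ge2$ is a **core** if $G_r[S]$ and $G_u[S]$ are both connected. It is **minimal** if no proper subset is a core.*

For full patterns, these are the domains of the PCI cores of [2]. A core contains two edge-disjoint spanning trees, so it has at least four causes. The following test is known [5, 6]. We include its proof for completeness.

**Lemma 1.** *A pattern is valid iff it has no core. A compatible NAT or a minimal core can be found in $O(n^4)$ time.*

Proof: Let $T$ be a compatible NAT and $|S|\ge2$. The first gate reached by all of $S$ splits $S$ among at least two of its inputs. If that gate has type $r$, then $G_u[S]$ is disconnected. Otherwise $G_r[S]$ is disconnected. Hence $S$ is not a core.

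Conversely, process a set $S$ as follows, starting from $C$. If $S$ is a singleton, return its cause. If $G_u[S]$ is disconnected, process its components and join the results by an $r$-gate. Otherwise, if $G_r[S]$ is disconnected, process its components and join the results by a $u$-gate. Otherwise, stop and report the core $S$. This gives a compatible NAT or a core in $O(n^3)$ time.

To make a core $S$ minimal, consider each cause $v$ once. If $v\in S$ and the procedure finds a core in $S\setminus\{v\}$, replace $S$ by that core. At the end, $S\setminus\{v\}$ contains no core for any $v\in S$. □

In a full pattern, every minimal core has exactly four causes, since cographs are the graphs with no induced four-vertex path [3]. Missing bits destroy this property.

**Example 1.** *Take causes $a_1,\dots,a_m,b_1,\dots,b_m$, where $m\ge2$ and indices are modulo $m$. For all $i$ and all $j\ne i$, set*

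$$\pi(a_i,a_j)=r,\quad \pi(b_i,b_j)=u,\quad \pi(a_i,b_i)=u,\quad \pi(b_i,a_{i+1})=r.$$

*All other bits are missing. Both $G_r$ and $G_u$ are connected. A core containing $a_i$ must contain its only $u$-neighbor $b_i$. A core containing $b_i$ must contain its only $r$-neighbor $a_{i+1}$. Hence the only core consists of all $2m$ causes.*

## 3. Least Incompatible NAT Extraction

**Definition 2.** *The **conflicts** of a NAT are the defined bits of $\pi$ with which it disagrees. Let $k=k(\pi)$ be the least number of conflicts of a NAT over $C$. A NAT with $k$ conflicts is **least incompatible**, and its set of conflicts is an **optimal repair**.*

For a set $F$ of defined bits, let $\pi^F$ be obtained by switching those bits. If $F$ is the conflict set of a NAT, then switching $F$, or making its bits missing, gives a valid pattern. Conversely, if either operation on $F$ gives a valid pattern, some NAT has all its conflicts in $F$. Optimal repairs are therefore the smallest sets whose switching gives a valid pattern. They are also the smallest sets whose deletion does so.

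**Definition 3.** *A **semi-ladder** of length $m$ is a sequence $(x_1,y_1),\dots,(x_m,y_m)$ of defined bits on $2m$ distinct causes, such that $\{x_i,y_j\}$ is missing whenever $i<j$. The **semi-ladder index** $\lambda$ is the greatest length of a semi-ladder. For $Z\subseteq C$, the index of the sub-pattern on $Z$ is denoted $\lambda(Z)$.*

This is the notion of [12] applied to $G_B$, except that we require distinct causes, which can only lower the index. It depends only on $G_B$, so switching bits leaves it unchanged.

**Example 2.** *The following bounds hold.*

1. *If $G_B$ has maximum degree $\Delta$, then $\lambda\le\Delta+1$, as seen from $x_1$.*
2. *If $G_B$ has no subgraph $K_{t,t}$, then $\lambda<2t$, as seen from $x_1,\dots,x_t$ and $y_{t+1},\dots,y_{2t}$.*
3. *If $G_B$ is a disjoint union of cliques, then $\lambda\le2$. Otherwise the path $y_2,x_1,y_3,x_2$ in $G_B$ would make $\{x_2,y_2\}$ missing.*
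4. *Suppose the causes are observed in $q$ possibly overlapping groups, and a bit is defined exactly when its causes share a group. Then $\lambda\le q$, since no group contains two pairs of a semi-ladder.*
5. *Fix $\varepsilon>0$, and let bits be missing independently with probability $n^{-\varepsilon}$. Then $\lambda\le 1+4/\varepsilon$ with probability tending to 1, since the expected number of semi-ladders of length $m$ is at most $n^{2m-\varepsilon m(m-1)/2}$.*

## 4. Properties of Minimal Cores

Section 4.1 shows that a long induced path in a valid pattern forces a long semi-ladder. Section 4.2 finds such a path inside every large minimal core. We identify a path with its set of causes, so $|P|$ counts causes.

### 4.1. Semi-Ladders along Induced Paths

A semi-ladder *covers* a set $Z$ if none of its causes lies in $Z$, and $\{x_i,z\}$ is missing for every $i$ and every $z\in Z$. Any semi-ladder within $Z$ can then be appended to it. Hence

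$$\lambda(Z)\le\lambda-h\quad\text{if a semi-ladder of length } h \text{ covers } Z. \tag{1}$$

The *segment* of an edge of a path consists of its two ends and their neighbors on the path. It has at most four consecutive causes.

Suppose we remove from a path $P$ at most $q$ intervals, each of at most four causes. At most $q+1$ subpaths remain. If $P'$ is a longest one, possibly empty, then $|P|\le(q+1)|P'|+4q$. That is,

$$|P|+4\le(q+1)(|P'|+4). \tag{2}$$

**Lemma 2.** *Let $P$ be an induced path of $G_r$, partitioned into $X$ and $Y$ with no $u$-bit between them. Let $M$ be a matching of edges of $P$, each joining $X$ to $Y$. Then $M$ can be ordered into a semi-ladder that covers every subset of $Y$ avoiding the segments of $M$.*

Proof: Write the edges of $M$ as $(x_i,y_i)$, with $x_i\in X$ and $y_i\in Y$. Every defined bit between $X$ and $Y$ is an $r$-bit, and hence an edge of $P$. For $i\ne j$, draw an arc from $j$ to $i$ if $\{x_i,y_j\}$ is defined. A directed cycle, together with the corresponding edges of $M$, would give a cycle in $P$. Hence the arcs admit a topological order. In that order, $\{x_i,y_j\}$ is missing whenever $i$ precedes $j$.

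A cause of $Y$ outside the segments is not adjacent on $P$ to any $x_i$. Its bits with all $x_i$ are therefore missing. □

**Lemma 3.** *If $P$ is an induced path of $G_r$ that contains no core, then $|P|+4\le5\cdot2^{\lambda(P)}$.*

Proof: We use induction on $|P|$. The claim is clear for $|P|\le1$. Otherwise $G_u[P]$ is disconnected, so $P$ splits into nonempty sets $X,Y$ with no $u$-bit between them. Let $M$ be a maximal matching among the path edges joining $X$ to $Y$, and let $\mu=|M|\ge1$.

Remove the segments of $M$, and let $P'$ be a longest remaining subpath. By maximality, no edge of $P'$ joins $X$ to $Y$, so we may assume $P'\subseteq Y$. Lemma 2 and (1), applied within $P$, give $\lambda(P')\le\lambda(P)-\mu$. By (2) and induction,

$$|P|+4\le(\mu+1)\cdot5\cdot2^{\lambda(P)-\mu}\le5\cdot2^{\lambda(P)}.\qquad\square$$

### 4.2. Size of Minimal Cores

An *end block* of a connected graph is a block containing exactly one cut vertex. In the proof below, many end blocks give a long semi-ladder directly, while few end blocks give a long induced path. Using both effects at once yields the correct order of magnitude.

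**Theorem 1.** *Let $\pi$ have semi-ladder index $\lambda$, and let $G_B$ have maximum degree $\Delta$. Every minimal core $S$ of $\pi$ satisfies*

$$|S|\le700\cdot2^{\lambda}\qquad\text{and}\qquad|S|\le20(\Delta+2)^2 .$$

Proof: Restrict all graphs to $S$. By minimality, each cause is a cut vertex of $G_r$ or of $G_u$. By symmetry, assume that $G_r$ has at least $|S|/2$ cut vertices.

Let $E_1,\dots,E_\ell$ be the end blocks of $G_r$, where $\ell\ge2$. Choose $w_i\in E_i$ that is not a cut vertex of $G_r$, and put $W=\{w_1,\dots,w_\ell\}$. All $r$-neighbors of $w_i$ lie in $E_i$. Each $w_i$ is a cut vertex of $G_u$. Choose two $u$-neighbors of $w_i$ in different components of $G_u-w_i$, and call them the *candidates* of $w_i$.

[A long path] If $c$ is a cut vertex of $G_r$, every component of $G_r-c$ meets $W$. Thus $c$ separates $w_1$ from some $w_i$. Fix a shortest path in $G_r$ from $w_1$ to each other $w_i$. The interiors of these paths contain all cut vertices of $G_r$. One interior $P$ therefore satisfies

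$$|S|\le2\ell\,|P|. \tag{3}$$

The path $P$ avoids $W$, because a simple path with both ends outside $E_j$ cannot visit a non-cut vertex of $E_j$. In particular, $P$ is a proper subset of $S$ and contains no core. Being a shortest path, $P$ is induced. For the same reason, the closed $r$-neighborhood of any cause meets $P$ within an interval of at most three causes.

[A subpath] Call an edge of $P$ *crossing* if its ends lie in different components of $G_u-W$. Let $M$ be a maximal matching of crossing edges, and let $\mu=|M|$. Remove from $P$ the segments of $M$. For each of the at most $2\ell$ candidates, also remove an interval of at most three causes that contains its closed $r$-neighborhood on $P$. By (2), a longest remaining subpath $P'$ satisfies

$$|P|+4\le(2\ell+\mu+1)(|P'|+4). \tag{4}$$

No edge of $P'$ is crossing, so $P'$ lies in a single component $K$ of $G_u-W$. If $P'$ is empty, let $K$ be any component. We construct two semi-ladders, each covering $P'$.

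[First semi-ladder] Put $K$ on side $Y$. Put every other component of $G_u-W$ on side $X$ or $Y$, independently and with equal probability. Each edge of $M$ joins the two sides with probability $1/2$. For some assignment, at least $\mu/2$ of them do. No $u$-bit joins the two sides. Lemma 2 gives a semi-ladder of length at least $\mu/2$ that covers $P'$.

[Second semi-ladder] Fix $z\in K$. Renumber the $w_i$ and their blocks so that the distance from $z$ to $w_i$ in $G_u$ is nonincreasing in $i$. Let $K_i$ be the component of $G_u-w_i$ containing $z$, so that $K\subseteq K_i$. Choose a candidate $x_i$ of $w_i$ outside $K_i$.

If $i<j$, a shortest path in $G_u$ from $z$ to $w_j$ avoids $w_i$. Hence $w_j\in K_i$, and $x_i$ is not a $u$-neighbor of $w_j$. Since $x_j$ is a $u$-neighbor of $w_j$, the causes $x_1,\dots,x_\ell$ are distinct.

We count ordered pairs $(i,j)$ with $i\ne j$ and $x_i\in E_j$. In at most $\ell$ of them, $x_i$ is not a cut vertex of $G_r$, since such a vertex lies in only one block. In each of the others, $x_i$ is the unique cut vertex of $E_j$, so there are at most $\ell$ of those as well.

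These pairs define a graph on $\{1,\dots,\ell\}$ of average degree at most 4. By Turán's theorem, it has an independent set $I$ with $|I|\ge\ell/5$. For distinct $i,j\in I$ we have $x_i\notin E_j$, so $x_i$ is neither $w_j$ nor an $r$-neighbor of $w_j$. Consequently the bits $(x_i,w_i)$, for $i\in I$ in increasing order, form a semi-ladder.

None of its causes lies in $P'$. Each $x_i$ has no $u$-bit to $P'$, because $P'\subseteq K_i$. It has no $r$-bit to $P'$, because its $r$-neighbors were removed. Hence this semi-ladder covers $P'$.

[The bounds] Let $h\ge1$ be the length of the longer semi-ladder. Then $\ell\le5h$ and $\mu\le2h$. Lemma 3 and (1) give $|P'|+4\le5\cdot2^{\lambda-h}$. Combining this with (3) and (4),

$$|S|\le 50h(12h+1)\,2^{-h}\cdot2^{\lambda}.$$

Over positive integers $h$, the coefficient of $2^\lambda$ is largest at $h=3$, where it equals $693.75$. This proves the first bound.

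For the second bound, note that $\ell\le5\lambda\le5(\Delta+1)$. If $|P|\ge2$, split $P$ into nonempty sets $X,Y$ with no $u$-bit between them and $|X|\le|Y|$. A cause in $X$ has missing bits with all but at most two causes of $Y$. Thus $|Y|\le\Delta+2$, and $|P|\le2\Delta+4$. Now (3) gives $|S|\le20(\Delta+1)(\Delta+2)$. □

## 5. NAT Extraction by Minimal Cores

### 5.1. Extraction Algorithm

The algorithm below never enumerates completions of the missing bits. It tests switch sets in order of size, and extends a failed set only by a bit from a minimal core. It needs neither $k$ nor $\lambda$ as input.

**Algorithm 1.** *SetNatByCore*$(C,\pi)$

```
1  Cur = {∅};
2  loop
3     Out = ∅; Next = ∅;
4     for each F in Cur, do
5        apply Lemma 1 to π^F;
6        if it gives a NAT T, add (F, T) to Out;
7        else let S be the minimal core that it gives;
8           choose spanning trees of G_r[S] and G_u[S] in π^F;
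9           for each edge e of these trees with e not in F,
10             add F ∪ {e} to Next, unless already present;
11    if Out ≠ ∅, return Out;
12    Cur = Next;
```

### 5.2. Example Trace

**Example 3.** *Take Example 1 with $m=3$. The first round finds the core of all six causes. Each spanning tree has five edges, so ten singleton sets enter the second round. One of them consists of $\{a_1,b_1\}$, because $b_1$ is the only $u$-neighbor of $a_1$. After this bit is switched, the causes $a_1,b_3,a_3,b_2,a_2$ can be split off in turn. This gives the NAT*

$$r\big(a_1,\;u(b_3,\;r(a_3,\;u(b_2,\;r(a_2,b_1))))\big),$$

*which has one conflict with the input. The algorithm halts at the end of this round.*

### 5.3. Analysis

**Theorem 2.** *Let $\pi$ be any PCI pattern over $n$ causes, with semi-ladder index $\lambda$ and $k=k(\pi)$. SetNatByCore returns exactly the optimal repairs of $\pi$, each with a NAT having that set of conflicts. In particular:*

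1. *If $\pi$ is valid, it returns a compatible NAT.*
2. *If $\pi$ is invalid, every returned NAT is least incompatible.*
3. *There are at most $2^{(\lambda+11)k}$ optimal repairs, and the running time is $O(2^{(\lambda+11)k}n^4)$.*
4. *If each cause has at most $\Delta$ missing bits, the running time is also $O\big((40(\Delta+2)^2)^k\,n^4\big)$.*

Proof: Number the rounds from 0. Every set processed in round $j$ has $j$ bits, so no round before $k$ produces output.

Fix an optimal repair $F^*$. We show by induction that, for each $j\le k$, round $j$ processes a subset of $F^*$. This holds for $j=0$. Suppose $F\subseteq F^*$ is processed in round $j<k$. Then $\pi^F$ is invalid, and the algorithm finds a core $S$ and two spanning trees. Since $\pi^{F^*}$ is valid, $S$ is not a core of $\pi^{F^*}$. Some edge $e$ of the two trees must therefore have different values in $\pi^F$ and $\pi^{F^*}$. Thus $e\in F^*\setminus F$, and $F\cup\{e\}$ is processed in round $j+1$.

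It follows that $F^*$ is output in round $k$. Conversely, each set $F$ output in that round has $k$ bits, and it is the conflict set of its NAT. This proves the main assertion and items 1 and 2.

Every $\pi^F$ has the same missing bits as $\pi$. By Theorem 1, all minimal cores encountered have at most

$$\sigma=\min\{700\cdot2^\lambda,\;20(\Delta+2)^2\}$$

causes. Each set has fewer than $2\sigma$ extensions, so round $j$ processes at most $(2\sigma)^j$ sets. Each set costs $O(n^4)$ time by Lemma 1. This covers duplicate detection when the sets are stored as bit vectors in a trie. Summing over rounds gives $O((2\sigma)^k n^4)$. Since $1400<2^{11}$, items 3 and 4 follow. □

In each setting of Example 2, with its parameter fixed, extraction thus takes $O(c^k n^4)$ time for a constant $c$. In the random setting, this holds with probability tending to 1. It allows about $n^{2-\varepsilon}/2$ missing bits and arbitrary values on the remaining bits.

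The algorithm also tests no switch set twice. Round $j$ therefore makes at most $\binom{\gamma}{j}$ polynomial-time tests on every input. The corresponding round of SetNat makes up to $2^{|B|}\binom{\gamma}{j}$ tests, each exponential in $n$ in the worst case.

## 6. Tightness of the Bounds

The construction below uses the usual elimination of a path by repeated bisection.

**Theorem 3.** *For all integers $L\ge5$ and $k\ge1$, there is a pattern with $\lambda\le L$ and $k(\pi)=k$ that has a minimal core of $2^{L-3}+1$ causes and at least $2^{(L-3)k}$ optimal repairs.*

Proof: Put $d=L-3$, $N=2^d$ and $\rho=N/2$. Let $H$ be the complete binary search tree on $1,\dots,N-1$. Its root is $\rho$, and it has $d$ levels. Two nodes are *comparable* if one is an ancestor of the other. Every nonempty interval of $\{1,\dots,N-1\}$ contains a node that is an ancestor of all its other nodes. In particular, consecutive integers are comparable.

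Define a pattern on $\{0,\dots,N\}$ as follows. The $r$-bits are $\{i,i+1\}$ for $0\le i<N$. The $u$-bits are $\{0,\rho\}$, $\{0,N\}$, the pairs $\{i,N\}$ with $0<i<\rho$, and all incomparable pairs of $H$. All other bits are missing.

[The only core] The graph $G_r$ is a path. In $G_u$, the causes $\rho,0,N$ form a path, $N$ is adjacent to the left subtree of $\rho$, and that subtree is adjacent to the right subtree. Hence the whole set is a core. Any other core would be a proper interval $J$ with $|J|\ge2$. We exclude each case.

- Suppose $J$ contains neither $0$ nor $N$. Its highest node in $H$ has no $u$-neighbor in $J$.
- Suppose $J$ contains $N$ but not $0$. If $\rho\in J$, then $\rho$ has no $u$-neighbor in $J$. Otherwise $N$ has none.
- Suppose $J$ contains $0$ but not $N$. No $u$-bit joins $J\cap\{0,\rho\}$ to the rest of $J$, which contains $1$.

Thus the whole set is the only core. Deleting any of its $N$ $r$-bits leaves a valid pattern.

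[Repairs] Take $k$ disjoint copies, and give value $u$ to all bits between different copies. A core is connected in $G_r$, so it lies in one copy. Every repair must use a bit within each copy, and deleting one $r$-bit per copy suffices. Hence $k(\pi)=k$, and there are at least $N^k$ optimal repairs.

[The index] In each copy of $H$, place $N$ above $\rho$ and $0$ above $N$. We obtain a rooted forest in which every missing bit joins comparable nodes. A set of pairwise comparable nodes has at most $d+2$ elements.

Consider a semi-ladder of length $m$. Let $p$ be largest such that $x_1,\dots,x_p$ are pairwise comparable. If $p\ge m-1$, then $m\le d+3$. Otherwise $x_{p+1}$ is incomparable with some $x_i$, where $i\le p$. Each $y_j$ with $j\ge p+2$ is comparable with both, so it is an ancestor of both. These $y_j$ are therefore pairwise comparable, and each is comparable with all of $x_1,\dots,x_p$. The $m-1$ distinct nodes

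$$x_1,\dots,x_p,\;y_{p+2},\dots,y_m$$

are then pairwise comparable. Again $m\le d+3=L$. □

Theorems 1–3 determine two extremal quantities over patterns of index at most $L$, for $L\ge5$. The largest minimal core has $\Theta(2^L)$ causes. The largest number of optimal repairs, for $k\ge1$, lies between $2^{(L-3)k}$ and $2^{(L+11)k}$.

For classes of missing-bit graphs closed under subgraphs, we can also say exactly when small cores suffice.

**Corollary 1.** *Let $\mathcal M$ be a class of graphs closed under taking subgraphs. The following are equivalent for the patterns with $G_B\in\mathcal M$.*

1. *Some $K_{t,t}$ does not belong to $\mathcal M$.*
2. *Minimal cores have bounded size.*
3. *The number of optimal repairs is bounded by a function of $k$.*

Proof: Item 1 gives $\lambda<2t$, so Theorems 1 and 2 imply items 2 and 3. If item 1 fails, then $\mathcal M$ contains all bipartite graphs, including the missing-bit graphs of Example 1. There the only core has $2m$ causes. Deleting any of the $2m$ defined bits between the two groups destroys it. Hence $k=1$, and there are at least $2m$ optimal repairs. Items 2 and 3 both fail. □

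## 7. NAT Extraction with Unrestricted Missing Bits

Theorem 3 limits the speed of listing. We now show that, with no restriction on missing bits, even finding one good NAT is hard.

A *monotone circuit* consists of inputs, AND nodes and OR nodes, with no constants and one output. Let $\mathrm{opt}(\Gamma)$ be the least number of true inputs that satisfies a monotone circuit $\Gamma$. We use three published results.

- **(A)** Deciding whether $\mathrm{opt}(\Gamma)\le k$ is W[P]-complete in $k$ [19].
- **(B)** Unless FPT = W[P], there are no computable functions $f,g$ for which a satisfying assignment with at most $g(\mathrm{opt})$ true inputs can be found in $f(\mathrm{opt})|\Gamma|^{O(1)}$ time [20].
- **(C)** For every $\delta>0$, approximating $\mathrm{opt}(\Gamma)$ within $2^{(\log|\Gamma|)^{1-\delta}}$ is NP-hard [21].

Simulating a circuit by a cascade of deletions is an established route to W[P]-hardness [19]. In our cascade, a cause leaves every core once it loses all its neighbors of one type.

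**Lemma 4.** *From a monotone circuit $\Gamma$, one can construct in polynomial time a pattern $\pi$ with $k(\pi)=\mathrm{opt}(\Gamma)$. From any NAT with $t$ conflicts, one can compute in polynomial time a satisfying assignment with at most $t$ true inputs.*

Proof: We may assume that each AND node has one or two predecessors and each OR node has exactly two. By inserting AND nodes with one predecessor, we may also assume that inputs feed only AND nodes and that the output is not an input.

Let $m$ be the number of inputs. Make $m$ copies of the non-input part of $\Gamma$, all sharing the same inputs. Denote their outputs by $o_1,\dots,o_m$.

Create a cause $z$, two causes $p_g,q_g$ for every node $g$ including the inputs, and a further cause $v_g$ for every OR node $g$. Define the following bits, and leave all others missing.

| For each | $r$-bits | $u$-bits |
|---|---|---|
| node $g$ | $\{z,q_g\}$ | $\{z,p_g\}$, $\{p_g,q_g\}$ |
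| AND node $g$ and predecessor $f$ | $\{p_g,q_f\}$ | |
| OR node $g$, with its predecessors ordered as $f,h$ | $\{p_g,v_g\}$, $\{v_g,q_f\}$ | $\{v_g,p_h\}$ |
| input $x$ and output $o_j$ | $\{p_x,q_{o_j}\}$ | |

The only $u$-neighbor of $q_g$ is $p_g$. For an OR node as in the table, the only $u$-neighbor of $v_g$ is $p_h$.

[From assignments to repairs] Let $A$ be a satisfying set of true inputs. Delete $\{p_x,q_x\}$ for each $x\in A$. Suppose that a core $S$ remains. We claim the following.

> If $A'$ is a set of inputs with $q_x\notin S$ for all $x\in A'$, then $p_g,q_g\notin S$ for every non-input node $g$ that is true under $A'$.

We use induction in topological order. It suffices to exclude $p_g$, since $q_g$ then has no $u$-neighbor in $S$.

If $g$ is a true AND node, all $r$-neighbors $q_f$ of $p_g$ are outside $S$. Hence $p_g\notin S$.

Let $g$ be a true OR node. Its predecessors $f,h$ are not inputs. If $h$ is true, then $p_h\notin S$, so $v_g\notin S$. The only $r$-neighbor of $p_g$ is $v_g$, so $p_g\notin S$. If $f$ is true, then $q_f\notin S$, and no $r$-bit joins $\{p_g,v_g\}$ to the rest of $S$. Since $G_r[S]$ is connected and $|S|\ge4$, we again have $p_g\notin S$. This proves the claim.

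For $x\in A$, the cause $q_x$ has no $u$-neighbor left. The claim therefore applies to $A$ and excludes every $q_{o_j}$. This excludes $p_x$, and hence $q_x$, for every input $x$. Apply the claim again to the set of all inputs, under which every node is true. It excludes all $p_g$ and $q_g$, and hence all $v_g$. Thus $S\subseteq\{z\}$, a contradiction. By Lemma 1, $k(\pi)\le|A|$.

[From repairs to assignments] Let $F$ be the conflict set of a NAT. If $|F|\ge m$, set all inputs to true. Assume now that $|F|<m$.

The three bits among $z,p_x,q_x$ are said to *belong* to the input $x$. Every other defined bit involves causes of exactly one copy, and belongs to that copy. Some copy $j$ has no bit in $F$. Let $A$ be the set of inputs that have a bit in $F$, so that $|A|\le|F|$.

Suppose that $A$ does not satisfy $\Gamma$. Let $S$ consist of $z$, the causes of all inputs outside $A$, and the causes of all nodes of copy $j$ that are false under $A$. No bit within $S$ belongs to $F$.

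The graph $G_u[S]$ is connected. Each $p_g$ is adjacent to $z$, and each $q_g$ is adjacent to $p_g$. Each $v_g$ is adjacent to $p_h$, which is in $S$ because both predecessors of a false OR node are false.

The graph $G_r[S]$ is also connected. Each $q_g$ is adjacent to $z$. A false AND node $g$ has a false predecessor $f$, and $p_g$ is adjacent to $q_f$. A false OR node gives the path $p_g,v_g,q_f$. For a false input $x$, the cause $p_x$ is adjacent to $q_{o_j}\in S$.

Thus $S$ is still a core after $F$ is deleted, which contradicts Lemma 1. Hence $A$ satisfies $\Gamma$. □

**Theorem 4.** *The following hold for partial PCI patterns. For each fixed $\varepsilon>0$, they remain true when restricted to patterns with $|B|\le n^\varepsilon$.*

1. *Deciding whether some NAT has at most $k$ conflicts is W[P]-complete in $k$.*
2. *Unless FPT = W[P], there are no computable functions $f,g$ for which a NAT with at most $g(k(\pi))$ conflicts can be found in $f(k(\pi))\,n^{O(1)}$ time.*
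3. *For every $\delta>0$, approximating $k(\pi)$ within $2^{(\log n)^{1-\delta}}$ is NP-hard.*

Proof: For membership in W[P], guess at most $k$ PCI bits using $O(k\log n)$ binary choices, switch them, and apply Lemma 1. The hardness assertions follow from Lemma 4 together with (A), (B) and (C), respectively. In item 3, the polynomial increase in size is absorbed by applying (C) with $\delta/2$.

To obtain $|B|\le n^\varepsilon$, add polynomially many causes, each having a $u$-bit with every other cause. This adds no missing bit. A new cause has no $r$-bit, so it lies in no core, even after bits are deleted. Thus $k(\pi)$ is unchanged. The conflicts of any NAT among the old causes still form a set whose deletion makes the old pattern valid, which is all that the proof of Lemma 4 uses. □

## 8. Conclusion

The cost of extracting a least incompatible NAT depends on how the missing bits are arranged. For bounded semi-ladder index, invalidity always has a witness of bounded size, and all optimal repairs can be listed in $O(c^k n^4)$ time. This covers, with high probability, patterns with about $n^{2-\varepsilon}/2$ bits missing at random. By contrast, $n^\varepsilon$ adversarially placed missing bits make the task W[P]-complete.

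The lower bound $2^{(\lambda-3)k}$ concerns listing. We leave open whether a single least incompatible NAT can be found in $f(k)(\lambda+1)^{O(k)}n^{O(1)}$ time for some function $f$. Our results are worst-case guarantees, and an empirical comparison with SetNat remains to be done.
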